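# A Short Proof of Self Triggered Stabilization under Small Actuation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Di Benedetto, Di Gennaro and D'Innocenzo on self triggered stabilization of nonlinear systems with small actuation delays. The proof is one induction, which shows that no sample is more than twice as large as the next. We assume locally Lipschitz dynamics and feedback, a plant at rest at the origin under zero input, and Lyapunov bounds satisfying $s\,\alpha_4(s)\le K\alpha_3(s)$. The last condition is weaker than the original Lipschitz hypothesis. It holds near the origin whenever the closed loop has a Hurwitz linearization, whereas the original hypothesis turns out never to hold. We also give a short proof of the companion safety results, for admissible perturbations and for states that start in a sublevel set of the Lyapunov function. Without a restriction on the initial state, those results are false. All sampling rules and delay bounds are explicit.

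## I. Introduction

When a feedback loop is closed over a wireless network, every measurement costs energy and reaches the actuator late. A self triggered controller uses each measurement to decide when the next one is needed. The basic question is whether a stabilizing feedback can be implemented in this way, with sampling intervals bounded away from zero and with unknown small delays.

In [1], Di Benedetto, Di Gennaro and D'Innocenzo state such a result for smooth nonlinear systems. Their argument expands the holding error in a Taylor series, maximizes the remainder over a sublevel set, and adds a second error term for the delay. The work builds on [2], where the relative measurement error of an event triggered loop is compared with the solution of a Riccati equation and the delay is estimated separately, and on [3], which treats homogeneous systems.

Other proofs that stability survives sampling use a Razumikhin argument [4] or, with delays, a Lyapunov–Krasovskii functional [5] or Halanay's inequality [6]. See also [7] for exponential stability under emulation. In [8], [9], self triggered samplers for ultimate boundedness are obtained from exponential bounds on the error, and [9] remarks that the hypotheses of [1] are very restrictive. In [10], actuator delays are handled for globally stabilizable systems by means of Lipschitz bounds. We have not compared our proof with that of [10] in detail, and we claim no priority for the fact that small delays can be tolerated.

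Three earlier ideas enter our argument. The first is to keep the error below a fixed fraction of the state, as in [2]. The second is to take as sampling interval a radius divided by a speed bound, as Liu and Jiang do without delays [11], [12, Theorem 8]. The third is to compare consecutive samples, which occurs in the delay analysis of linear plants by Wang and Lemmon [13].

Our contribution is to combine these ideas so that the delay needs no analysis of its own. If the previous sample is at most twice the current one, both inputs that act in the current period produce a small speed. The state then stays close to the current sample. This gives the decrease of the Lyapunov function, and also the same comparison for the next period. No expansion, comparison equation, integral inequality or auxiliary functional is needed.

We obtain two results. First, we prove [1, Theorem 1], with the same Lyapunov decay rate, under a weaker condition on the Lyapunov function. The weakening matters, because the condition in [1] cannot be satisfied (Remark 1). Second, we show that [1, Theorems 2 and 3] need an additional condition on the initial state, and we prove them under that condition. This second proof adapts the classical sample-and-hold argument of [14]. All references to statements in [1] are to the 2011 arXiv version.

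Section II fixes the setting. Sections III and IV treat stability and safety, and Section V applies the stability theorem to the example of [1].

## II. Problem Formulation

Consider the plant
$$
\dot x=f(x,u,\mu,d),\qquad f_0(x,u):=f(x,u,0,0). \tag{1}
$$
The state lies in a domain $\mathcal D_x\subset\mathbb R^n$ containing the origin, and the input in a set $\mathcal D_u\subset\mathbb R^p$ containing $0$. The parameter $\mu$ and the measurable disturbance $d$ take values in compact sets containing $0$. We assume that $f$ is continuous, and that $f_0$ and the feedback $\kappa\colon\mathcal D_x\to\mathcal D_u$ are locally Lipschitz. The nominal vector field at the state $x$, when the sample $y$ is held, is
$$
F(x,y):=f_0(x,\kappa(y)),\qquad\text{with } F(0,0)=0 .
$$

Let $\Omega\subset\mathcal D_x$ be a compact neighborhood of the origin. As in [1], we are given a $C^1$ function $V$ and class $\mathcal K$ functions $\alpha_1,\dots,\alpha_4$ such that, on $\Omega$,
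$$
\begin{gathered}
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\\
\nabla V(x)\cdot F(x,x)\le-\alpha_3(\|x\|),\qquad \|\nabla V(x)\|\le\alpha_4(\|x\|).
\end{gathered}\tag{2}
$$
By compactness there is $L>0$ such that, for all $x,x',y,y'\in\Omega$,
$$
\|F(x,y)-F(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}. \tag{3}
$$
From (2) and (3) we get, for $x,y\in\Omega$,
$$
\nabla V(x)\cdot F(x,y)\le-\alpha_3(\|x\|)+L\,\alpha_4(\|x\|)\,\|x-y\|. \tag{4}
$$

A *strategy* consists of numbers $0<\Delta_{\max}\le\tau_{\min}$ and a function $\tau_s\colon\mathcal D_x\to[\tau_{\min},\infty)$. It generates the samples $x_k=x(t_k)$ at the instants $t_{k+1}=t_k+\tau_s(x_k)$, and the input
$$
u(t)=\begin{cases}0, & t\in[t_0,\,t_0+\Delta_0),\\ \kappa(x_k), & t\in[t_k+\Delta_k,\,t_{k+1}+\Delta_{k+1}),\quad k\ge0 .\end{cases} \tag{5}
$$
The delays $\Delta_k\in[0,\Delta_{\max})$ are arbitrary and unknown to the controller.

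**Problem 1** (Stability). Find a strategy under which the origin of $\dot x=f_0(x,u)$ is asymptotically stable for every sequence of delays.

**Problem 2** (Safety). Given $\mathcal B_\delta=\{x:\|x\|<\delta\}$, find a strategy and a set of initial states from which the solutions of (1) remain in $\mathcal B_\delta$, for every sequence of delays.

## III. Self Triggered Stabilizing Control

**Assumption 1.**

1. $f_0(0,0)=0$.
2. There is $K>0$ such that $\|x\|\,\alpha_4(\|x\|)\le K\alpha_3(\|x\|)$ on $\Omega$.

Item 1 is implicit in [1] and is necessary for Problem 1. Without it, the zero input in (5) moves the state away from $x_0=0$ whenever $\Delta_0>0$.

Item 2 follows from the hypothesis of [1] that $\alpha_3^{-1}$ is Lipschitz. Indeed, that hypothesis gives $s\le L_3\alpha_3(s)$ for some constant $L_3$, and one can take $K=L_3\max_{x\in\Omega}\alpha_4(\|x\|)$. Item 2 also holds when $\alpha_3$ is quadratic and $\alpha_4$ is linear. In particular, it holds on a small ball, with a quadratic $V$, whenever $x\mapsto F(x,x)$ is $C^1$ with a Hurwitz Jacobian at the origin.

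By item 1 and (3), after enlarging $L$ we have, for $x,y\in\Omega$,
$$
\|f_0(x,0)\|\le L\|x\|,\qquad \|F(x,y)\|\le L\max\{\|x\|,\|y\|\}. \tag{6}
$$
Let $W=\{x\in\Omega: V(x)<\min_{\partial\Omega}V\}$, an open neighborhood of the origin.

**Theorem 1.** *In the setting of Section II, let Assumption 1 hold and fix $\vartheta\in(0,1)$. Put*
$$
\sigma=\min\Big\{\frac12,\frac{\vartheta}{2LK}\Big\},\qquad v(y)=\|F(y,y)\|+\sigma L\|y\| .
$$
*Then Problem 1 is solved by*
$$
\tau_s(y)=\frac{\sigma\|y\|}{2v(y)},\qquad \tau_{\min}=\frac{\sigma}{4L},\qquad \Delta_{\max}=\frac{\sigma}{8L}, \tag{7}
$$
*where we set $\tau_s(y)=\tau_{\min}$ if $y=0$ or $y\notin\Omega$. If the closed ball with center $x_0$ and radius $\sigma\|x_0\|$ lies in $W$, then $x(t)\to0$, and $\dot V\le-(1-\vartheta)\alpha_3(\|x\|)$ for almost all $t\ge t_0+\Delta_0$.*

*Proof.* By (6), $v(y)\le2L\|y\|$ on $\Omega$, so $\tau_s\ge\tau_{\min}$. If $x_0=0$, the solution is zero. Let $x_0\neq0$ be as in the statement. Until Step 3, we consider only times before the solution first reaches $\partial\Omega$.

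*Step 1: the state stays near the sample.* We prove by induction on $k$ that
$$
\|x(t)-x_k\|<\sigma\|x_k\|\qquad\text{for } t\in[t_k,\,t_{k+1}+\Delta_{k+1}]. \tag{8}
$$
Since $\sigma\le1/2$, inequality (8) implies
$$
\|x_k\|<2\|x(t)\|. \tag{9}
$$
For $k\ge1$, the induction hypothesis at $t=t_k$ therefore gives $\|x_{k-1}\|<2\|x_k\|$, and in particular $x_k\ne0$.

Suppose that (8) first fails at a time $t^*$. On $[t_k,t^*]$ we have $\|x-x_k\|\le\sigma\|x_k\|$, and hence $\|x\|\le2\|x_k\|$. At most two inputs act in this interval.

- The old input, which is $\kappa(x_{k-1})$ or, for $k=0$, zero, acts for a time less than $\Delta_{\max}$. By (6), it gives $\|\dot x\|\le2L\|x_k\|$.
- The input $\kappa(x_k)$ acts for a time less than $\tau_s(x_k)+\Delta_{\max}$. By (3), it gives $\|\dot x\|\le v(x_k)\le2L\|x_k\|$.

Adding the distances traveled and using (7),
$$
\|x(t^*)-x_k\|<v(x_k)\,\tau_s(x_k)+4L\|x_k\|\,\Delta_{\max}=\sigma\|x_k\|. \tag{10}
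$$
This contradicts the choice of $t^*$ and proves (8).

*Step 2: $V$ decreases.* While $\kappa(x_k)$ is applied, (8) and (9) give $\|x-x_k\|\le2\sigma\|x\|$. By (4) and Assumption 1,
$$
\dot V\le-\alpha_3(\|x\|)+2\sigma L\,\|x\|\,\alpha_4(\|x\|)\le-(1-\vartheta)\,\alpha_3(\|x\|). \tag{11}
$$

*Step 3: conclusion.* Let $c$ be the maximum of $V$ on the ball in the statement. Then $V(x(t))\le c$, by (8) up to time $t_0+\Delta_0$ and by (11) afterwards. Since $c<\min_{\partial\Omega}V$, the solution remains in a compact subset of the interior of $\Omega$. It therefore exists, and satisfies the estimates above, for all time.

The bound $\alpha_1(\|x(t)\|)\le c\le\alpha_2(2\|x_0\|)$ proves stability. If $V(x(t))$ decreased to a positive limit, $\|x(t)\|$ would be bounded away from zero, and (11) would force $V\to-\infty$. Hence $V(x(t))\to0$ and $x(t)\to0$. ∎

**Remark 1.** The hypothesis of [1] that $\alpha_3^{-1}$ is Lipschitz is never satisfied. By (2) and (3), $\alpha_3(s)\le L\,s\,\alpha_4(s)$ for small $s>0$. Together with $s\le L_3\alpha_3(s)$, this gives $\alpha_4(s)\ge1/(LL_3)$, which is impossible as $s\to0$. Read literally, [1, Theorem 1] is thus true for a trivial reason. The proof above makes no use of this fact, and Section V exhibits a system to which it applies.

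**Remark 2.** The tradeoff in [1] between sampling and delay can be read off (10). For any $\lambda\in(0,1)$, the same proof works with
$$
\tau_s(y)=\frac{\lambda\sigma\|y\|}{v(y)},\qquad \tau_{\min}=\frac{\lambda\sigma}{2L},\qquad \Delta_{\max}=\min\Big\{\frac{(1-\lambda)\sigma}{4L},\,\tau_{\min}\Big\}.
$$
Also, $\sigma\to0$ as $\vartheta\to0$. Any prescribed compact subset of $W$ is therefore attracted to the origin when $\vartheta$ is small enough.

## IV. Self Triggered Safety Control

Theorems 2 and 3 of [1] assert that the state remains in $\mathcal B_\delta$ provided that it lies there on $[t_0,t_0+\Delta_0]$. This condition is not sufficient.

**Example 1.** Let $x=(\xi,\eta)$ and $f=(-\xi+4\eta,\,-\eta)$, independently of $u$, $\mu$ and $d$. The origin is exponentially stable for every feedback, and the perturbation is zero. Take $\Delta_0=0$ and $x_0=(0,3\delta/4)\in\mathcal B_\delta$. Then $\xi(t_0+s)=3\delta s e^{-s}$, so $\xi(t_0+1)=3\delta/e>\delta$ under every strategy.

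We therefore require the state to lie in the set $\{V<\alpha_1(\delta)\}$ when the first input arrives. This is the usual kind of restriction in boundedness theorems, see [15, Theorem 4.18]. It adds nothing when $\alpha_1=\alpha_2$.

Assumption 1 is not used in this section. It is replaced by the following.

**Assumption 2.** The closure of $\mathcal B_\delta$ lies in $\mathcal D_x$, and (2) holds with $\Omega=\overline{\mathcal B}_\delta$.

Put $b=\alpha_2^{-1}(\alpha_1(\delta))\in(0,\delta]$ and $g=f-f_0$. The next definition is that of [1].

**Definition 1.** The perturbation $g$ is *$\delta$-admissible* if there is $\vartheta_g\in[0,1)$ such that, for all $x,y\in\mathcal B_\delta$ and all $\mu,d$,
$$
\|g(x,\kappa(y),\mu,d)\|\le\nu:=\vartheta_g\,\frac{\alpha_3(b)}{\alpha_4(\delta)} .
$$

Let $M>0$ be an upper bound for $\|f(x,u,\mu,d)\|$ over $x\in\Omega$, $u\in\kappa(\Omega)\cup\{0\}$ and all $\mu,d$. It exists by compactness.

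**Theorem 2.** *In the setting of Section II, let Assumption 2 hold and let $g$ be $\delta$-admissible. Put*
$$
\varepsilon=\frac{(1-\vartheta_g)\,\alpha_3(b)}{L\,\alpha_4(\delta)},\qquad \tau_{\min}=\Delta_{\max}=\frac{\varepsilon}{2M},\qquad \tau_s(y)=\frac{\max\{\varepsilon,\;b-\|y\|\}}{M}-\Delta_{\max}.
$$
*If $x(t)\in\mathcal B_\delta$ on $[t_0,t_0+\Delta_0]$ and $V(x(t_0+\Delta_0))<\alpha_1(\delta)$, then $x(t)\in\mathcal B_\delta$ for all $t\ge t_0$.*

*Proof.* Clearly $\tau_s\ge\tau_{\min}$. Since $V\ge\alpha_1(\delta)$ on $\partial\mathcal B_\delta$, it suffices to show that $V(x(t))$ does not reach $\alpha_1(\delta)$ after time $t_0+\Delta_0$. Suppose that it first does so at time $T$. Then $x(t)\in\mathcal B_\delta$ on $[t_0,T)$, and $\|x(T)\|\ge b$ by (2).

Choose $k$ with $t_k+\Delta_k<T\le t_{k+1}+\Delta_{k+1}$. The speed is at most $M$ before $T$, so
$$
b-\|x_k\|\le\|x(T)-x_k\|<M\big(\tau_s(x_k)+\Delta_{\max}\big)=\max\{\varepsilon,\;b-\|x_k\|\}.
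$$
The maximum must therefore be $\varepsilon$, and $\|x(T)-x_k\|<\varepsilon$.

By (4) and Definition 1, for almost all $t\in(t_k+\Delta_k,T)$,
$$
\dot V\le-\alpha_3(\|x(t)\|)+\alpha_4(\delta)\big(L\|x(t)-x_k\|+\nu\big).
$$
The right side is continuous in $t$, and at $t=T$ it is less than $-\alpha_3(b)+\alpha_4(\delta)(L\varepsilon+\nu)=0$. Thus $V(x(t))$ is decreasing just before $T$, which contradicts the choice of $T$. ∎

**Remark 3.** Theorem 2 is the corrected form of [1, Theorem 3]. The case $g=0$, $\vartheta_g=0$ is the corrected form of [1, Theorem 2]. Both conditions on the initial state hold if $\|x_0\|+M\Delta_0<b$.

## V. An Example of Application

Consider the system of [1, Example 1], with $x=(\xi,\eta)$:
$$
\dot\xi=-\xi+\eta+\xi^2,\qquad \dot\eta=(1+\xi)u,\qquad \kappa(x)=-\eta .
$$
In [1] only safety is obtained for this system. Theorem 1 gives asymptotic stability.

Take $V=\|x\|^2/2$ and $\Omega=\{\|x\|\le1/4\}$. On $\Omega$,
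$$
\nabla V\cdot F(x,x)=-\|x\|^2+\xi\eta+\xi(\xi^2-\eta^2)\le-\tfrac12\|x\|^2+\|x\|^3\le-\tfrac14\|x\|^2 .
$$
Hence $\alpha_3(s)=s^2/4$ and $\alpha_4(s)=s$, and Assumption 1 holds with $K=4$.

In the sense of (3), the two components of $F$ have Lipschitz constants at most $\sqrt{13}/2$ and $3/2$. Also $f_0(x,0)=F(x,0)$, so $L=5/2$ satisfies (3) and (6). With $\vartheta=4/5$ we get $\sigma=1/25$ and, for $y\in\Omega\setminus\{0\}$,
$$
\tau_s(y)=\frac{\|y\|}{50\,\|F(y,y)\|+5\,\|y\|},\qquad \tau_{\min}=4\text{ ms},\qquad \Delta_{\max}=2\text{ ms}.
$$
The origin is asymptotically stable for all delays below 2 ms, and it attracts every state with $\|x_0\|\le0.24$. These sampling intervals are much shorter than the simulated averages reported for safety in [1]. We have not tried to optimize the constants.

## VI. Conclusions

Under Assumption 1, self triggered stabilization with small delays follows from a bound on distance by speed times time, propagated by one induction over the samples. For admissible perturbations and initial states in a suitable sublevel set, the same bound gives safety. Both sampling rules are given in closed form.
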